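# Lasserre Relaxations of KKT Conditions Are Exact at Order $n+1$ for Quadratic Programs, and RLT Relaxations Terminate on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order optimality conditions turn a quadratic program with $n$ variables and $m$ inequalities into a problem with complementarity constraints. Yıldırım showed that, over a polytope, this reformulation does not improve the standard RLT and SDP-RLT bounds. We ask how far one must go in the corresponding hierarchies before the same conditions close the gap completely. We prove that the Lasserre relaxation of order $n+1$ is exact for every quadratic program with a finite optimal value, regardless of the number of constraints, of degeneracy, and of boundedness of the feasible region. Order $n$ does not suffice in any dimension. For the linear programming hierarchy given by RLT, we prove finite termination on every polytope with a strictly feasible point. The worst-case level is exactly $n+2$ for convex instances and $m+1$ for nondegenerate ones. In general, no function of $n$ and $m$ bounds this level, and on an unbounded polyhedron every level may have value $-\infty$.

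**Mathematics Subject Classification (2020):** 90C20, 90C26, 90C22, 90C23, 90C33

## 1 Introduction

We study relaxations of the quadratic program

$$
\nu^*=\min\left\{\mathsf q(x)=\tfrac12x^\top Qx+c^\top x:\ x\in\mathsf F\right\},\qquad \mathsf F=\{x\in\mathbb R^n: G^\top x\le g\},\tag{QP}
$$

where $Q$ is symmetric and possibly indefinite, $G\in\mathbb R^{n\times m}$, and $n,m\ge1$. Appending the first-order (KKT) conditions gives a problem with complementarity constraints, denoted by (QP+). It has the same optimal value whenever $\nu^*$ is finite.

Yıldırım [22] compared the two formulations under the reformulation-linearization technique (RLT) and its semidefinite strengthening (SDP-RLT). He proved that the KKT conditions change neither bound if the original relaxation has an optimal solution. His examples show that the RLT relaxation of (QP+) may leave a gap even for convex problems, where the KKT conditions characterize optimality.

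These relaxations use polynomials of degree two. Higher degrees lead to the RLT hierarchy [20] and the Lasserre hierarchy [12]. When applied to (QP), both may fail to reach $\nu^*$ at any finite stage. This happens for RLT whenever a nonconstant objective has an interior minimizer [13], and for the Lasserre hierarchy on certain instances over a simplex [15]. We therefore ask the following question.

> The KKT conditions close none of the gap in degree two. In which degree do they close all of it?

We obtain the following answers for the hierarchies of (QP+).

1. The Lasserre relaxation of order $n+1$ always returns the smallest objective value of a KKT point. In particular, it is exact whenever $\nu^*$ is finite (see Theorem 4). This is our main result.
2. For each $n$, order $n$ fails on a concave instance over a polytope (see Proposition 1).
3. The RLT relaxation of level $n+2$ is exact for every convex instance with a finite optimal value (see Theorem 1). Level $n+1$ does not suffice (see Example 1).
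4. If $\nu^*$ is finite and the nonoptimal KKT points are nondegenerate, then level $m+1$ is exact (see Theorem 2). This bound is sharp and cannot be replaced by a function of $n$ (see Examples 1 and 2).
5. On a polytope with a strictly feasible point, some RLT level is always exact (see Theorem 3). This level can be arbitrarily large for $n=2$ and $m=4$, and it need not exist if $\mathsf F$ is unbounded (see Example 3).

Sections 1.1 and 1.2 cover earlier work and notation. Section 2 introduces the two hierarchies and the identities used in both. We treat RLT relaxations in Section 3 and Lasserre relaxations in Section 4. Section 5 lists some remaining questions.

### 1.1 Literature Review

The complementarity formulation and its linear objective function are due to Giannessi and Tomasin [6]. The objective takes finitely many values on the set of KKT points [16]. The redundancy results of [22] build on those of Burer and Chen [3] for box constraints.

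Demmel, Nie, and Powers [4] added KKT conditions to sum-of-squares relaxations of general polynomial programs. Nie [19] proved finite convergence when the multipliers are polynomials in $x$ and an Archimedean or a separation condition holds. These are the closest predecessors of Theorem 4, and we borrow from them the idea of treating the critical values separately by interpolation. Their proofs rely on decompositions of varieties and on the Positivstellensatz, and they give no explicit order.

Explicit orders are known when the equality constraints have finitely many complex solutions, under further algebraic assumptions [1, 7, 14]. For example, Hua and Qu [7] obtain order $k$ for $k$ quadratic equations in $k$ unknowns with no solution at infinity. The KKT equations of (QP) have solutions at infinity whenever $m>n$, and hence for every polytope. They may also have infinitely many solutions. Huang [8] bounds the exact order of the ordinary Lasserre hierarchy under an Archimedean assumption and nondegeneracy of all minimizers. His bound depends on the conditioning of the instance. Theorem 4 is specific to quadratic programs, but it requires none of these assumptions and depends only on $n$.

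Linear complementarity problems have finite linear programming hierarchies that use binary or other auxiliary variables for the complementary pairs [18, 21]. Successive convexification has also been studied for them [9]. Our RLT relaxations use only products of the constraints of (QP+), with no disjunctive variables and no bounds on the multipliers. We are not aware of an earlier termination theorem for this hierarchy.

### 1.2 Notation

We write $a_1,\dots,a_m$ for the columns of $G$, and $G_A$ for the submatrix with columns indexed by $A$. The slack vector is $s=s(x)=g-G^\top x$, and $y\in\mathbb R^m$ is the vector of multipliers.

The $2m$ symbols $s_i$ and $y_i$ are called *factors*, and $s_i$ and $y_i$ are *partners* of each other. A *monomial* is a formal product of factors. Its degree is the number of factors, and the empty product is $1$. For $S\subseteq\{1,\dots,m\}$, we write $y^S=\prod_{i\in S}y_i$ and $S+j=S\cup\{j\}$.

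## 2 The Complementarity Formulation and Its Relaxations

In this section, we define the two hierarchies and derive the identities on which our degree bounds rest.

### 2.1 Complementarity Formulation

Let
$$\mathsf V=\{(x,y)\in\mathbb R^n\times\mathbb R^m: Qx+c+Gy=0\}.$$
A *KKT pair* is a point of $\mathsf V$ at which all factors are nonnegative and $y_is_i=0$ for all $i$. We denote the set of KKT pairs by $\mathsf Z$, so that

$$\nu_+=\inf\{\mathsf q(x):(x,y)\in\mathsf Z\}.\tag{QP+}$$

If $\nu^*$ is finite, then it is attained [5], and hence $\nu_+=\nu^*$. If $\mathsf V=\emptyset$, then (QP+) and all its relaxations are infeasible. We therefore assume that $\mathsf V\neq\emptyset$.

The general form in [22] also has equality constraints $H^\top x=h$, where $H$ has full column rank $p<n$. Their multipliers are affine functions of $(x,y)$. Parametrizing $\{x:H^\top x=h\}$ therefore changes $\mathsf V$ only by an affine isomorphism, and our results apply with $n-p$ in place of $n$.

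### 2.2 Two Hierarchies

Throughout, polynomials are regarded as functions on $\mathsf V$. This amounts to multiplying the stationarity equations by all polynomials allowed by the degree bound. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, and define

$$\mathcal I_d=\Big\{\sum_{i=1}^m y_is_if_i:\ f_i\in\mathcal P_{d-2}\Big\},$$

with $\mathcal I_d=\{0\}$ for $d<2$. Note that $\mathcal P_k\,\mathcal I_d\subseteq\mathcal I_{d+k}$. We use two convex cones:

- $\mathcal C_d$ is generated by $\mathcal I_d$ and the monomials of degree at most $d$.
- $\mathcal M_r$ is generated by $\mathcal I_{2r}$, the squares $f^2$ with $f\in\mathcal P_r$, and the products $zf^2$, where $z$ is a factor and $f\in\mathcal P_{r-1}$.

The RLT relaxation of level $d\ge2$ and the Lasserre relaxation of order $r\ge1$ are given by

$$\nu_{\mathsf R}^{(d)}=\inf\{L(\mathsf q): L\in\mathcal P_d^*,\ L(1)=1,\ L\ge0\text{ on }\mathcal C_d\},\tag{R$_d$}$$

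$$\nu_{\mathsf L}^{(r)}=\inf\{L(\mathsf q): L\in\mathcal P_{2r}^*,\ L(1)=1,\ L\ge0\text{ on }\mathcal M_r\}.\tag{L$_r$}$$

Feasible functionals vanish on $\mathcal I_d$ and $\mathcal I_{2r}$, respectively. Evaluation at a KKT pair is always feasible, so both values are at most $\nu_+$. The relaxation (R+) of [22] is (R$_2$), and (SR+) combines the constraints of (R$_2$) and (L$_1$).

We will work with the linear objective of [6],
$$\ell(x,y)=\tfrac12(c^\top x-g^\top y).$$

**Lemma 1.** *We have $\mathsf q-\ell\in\mathcal I_2$. Furthermore, for every $(\bar x,\bar y)\in\mathsf V$,*

$$2\big(\ell-\ell(\bar x,\bar y)\big)=\bar y^\top s-s(\bar x)^\top y\quad\text{on }\mathsf V.\tag{1}$$

*Proof.* The first assertion follows from $2(\mathsf q-\ell)=x^\top(Qx+c+Gy)+y^\top s$. The right-hand side of (1) equals
$$g^\top(\bar y-y)+x^\top(Q\bar x+c)-\bar x^\top(Qx+c).$$
Since $Q$ is symmetric, this is $g^\top(\bar y-y)+c^\top(x-\bar x)$. ∎

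For a set $E$ of factors, let $\mathsf Z(E)$ be the polyhedron of points of $\mathsf V$ at which all factors are nonnegative and those in $E$ vanish. The affine form of Farkas' lemma reads as follows.

**Lemma 2.** *If $\mathsf Z(E)=\emptyset$, then $-1\in\mathcal C_1+\operatorname{span}E$. Otherwise, $\mathcal C_1+\operatorname{span}E$ contains every affine function that is nonnegative on $\mathsf Z(E)$.*

### 2.3 Products of Multipliers

We call $S\subseteq\{1,\dots,m\}$ *independent* if the vectors $a_i$, $i\in S$, are linearly independent. In this case $|S|\le n$, and the affine space $\mathsf A_S=\{x:s_i(x)=0,\ i\in S\}$ is nonempty. Each index $j$ is of exactly one of three types:

- $j\in\operatorname{cl}(S)$ if $s_j$ vanishes on $\mathsf A_S$.
- $j$ *conflicts* with $S$ if $s_j$ is a nonzero constant on $\mathsf A_S$.
- $j\in\operatorname{ext}(S)$ if $s_j$ is not constant on $\mathsf A_S$. Then $j\notin S$, and $S+j$ is independent.

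Let
$$E_S=\{s_i:i\in S\}\cup\{y_j:j\notin\operatorname{cl}(S)\}.$$
Every point of $\mathsf Z(E_S)$ is a KKT pair with $x\in\mathsf A_S$.

An independent set $S$ is *regular* if the restriction of $\mathsf q$ to $\mathsf A_S$ has a stationary point, and *singular* otherwise. For regular $S$, we fix such a point $x^S$, which need not be feasible, and let $v_S=\mathsf q(x^S)$. If $|S|=n$, then $S$ is regular and $\operatorname{ext}(S)=\emptyset$.

**Lemma 3.** *Let $S$ be independent.*

(i) *If $f$ is an affine function of $x$ that vanishes on $\mathsf A_S$, then $fy^S\in\mathcal I_{|S|+1}$.*

(ii) *If $j$ conflicts with $S$, then $y_jy^S\in\mathcal I_{|S|+2}$.*

(iii) *If $S$ is regular, then*
$$\ell\,y^S-\Big(v_Sy^S-\tfrac12\sum_{j\in\operatorname{ext}(S)}s_j(x^S)\,y^{S+j}\Big)\in\mathcal I_{|S|+2}.$$

(iv) *If $S$ is singular, then there are numbers $\delta_{S,j}$ such that*
$$y^S-\sum_{j\in\operatorname{ext}(S)}\delta_{S,j}\,y^{S+j}\in\mathcal I_n.$$

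*Proof.* (i) The function $f$ is a linear combination of the $s_i$ with $i\in S$.

(ii) If $s_j=\gamma\ne0$ on $\mathsf A_S$, then $\gamma y_jy^S=y_js_jy^S-y_j(s_j-\gamma)y^S$. Apply (i) to the last term.

(iii) There is a vector $\bar y$ supported on $S$ with $(x^S,\bar y)\in\mathsf V$. This point satisfies complementarity, so $\ell(x^S,\bar y)=v_S$. Multiply (1) by $y^S$. The term $\bar y^\top s\,y^S$ is covered by (i), the indices in $\operatorname{cl}(S)$ have $s_j(x^S)=0$, and the conflicting indices are covered by (ii).

(iv) Let $\mathsf D$ be the linear space parallel to $\mathsf A_S$. The orthogonal projections of the vectors $Qx+c$, $x\in\mathsf A_S$, onto $\mathsf D$ form an affine space that misses the origin. Hence some $w\in\mathsf D$ satisfies $1+w^\top(Qx+c)=0$ on $\mathsf A_S$. Since $a_j^\top w=0$ for $j\notin\operatorname{ext}(S)$, we have
$$1+w^\top(Qx+c)=1-\sum_{j\in\operatorname{ext}(S)}(a_j^\top w)\,y_j\quad\text{on }\mathsf V.$$
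The assertion follows from (i) and $|S|\le n-1$. ∎

## 3 RLT Relaxations

In this section, we first determine the worst-case level for convex instances and for nondegenerate instances. We then turn to arbitrary objectives over polytopes.

### 3.1 Convex Instances

**Theorem 1.** *If $Q\succeq0$ and $\nu^*$ is finite, then $\nu_{\mathsf R}^{(n+2)}=\nu^*$.*

*Proof.* Let $L$ be (R$_{n+2}$)-feasible. Choose a KKT pair $(x^*,y^*)$ with $x^*$ in the relative interior of the optimal set $\mathsf O$. Define
$$B=\{i:s_i(x^*)>0\},\qquad h=\sum_{i\in B}s_i(x^*)\,y_i.$$
By (1),
$$2(\ell-\nu^*)=(y^*)^\top s-h.\tag{2}$$
It therefore suffices to prove that $L(h)=0$.

Let $\mathsf D=\operatorname{span}(\mathsf O-x^*)$. Since $\mathsf q$ is convex and constant on $\mathsf O$, each $w\in\mathsf D$ satisfies $Qw=0$ and $c^\top w=0$. For $i\notin B$, the slack $s_i$ vanishes on all of $\mathsf O$, so $a_i^\top w=0$. Stationarity then gives $\sum_{i\in B}y_ia_i^\top w=0$ on $\mathsf V$.

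Let $P$ be the orthogonal projector onto $\mathsf D^\perp$, and let $b_i(x)=a_i^\top P(x-x^*)$. Each $b_i$ vanishes on $\mathsf O$. Taking $w=(I-P)(x-x^*)$ above, we obtain
$$h-\sum_{i\in B}b_iy_i=\sum_{i\in B}y_is_i\in\mathcal I_2.\tag{3}$$

We show by downward induction on $|S|$ that $L(hy^S)=0$ for every independent set $S$. Since $L$ is nonnegative on monomials, this is equivalent to $L(y_iy^S)=0$ for all $i\in B$. The case $S=\emptyset$ proves the theorem.

First, let $|S|=n$. If $\mathsf Z(E_S)\ne\emptyset$, then $x^S\in\mathsf O$ by convexity. Lemma 3(i) gives $b_iy^S\in\mathcal I_{n+1}$, and so $hy^S\in\mathcal I_{n+2}$ by (3). If $\mathsf Z(E_S)=\emptyset$, we multiply the representation of $-1$ in Lemma 2 by $y^S$. By Lemma 3(i) and (ii), we obtain $-L(y^S)\ge0$, and hence $L(y^S)=0$. By (2) and Lemma 3(i) and (iii), $hy^S$ is a scalar multiple of $y^S$ modulo $\mathcal I_{n+2}$. Thus $L(hy^S)=0$.

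Next, let $|S|\le n-1$ and $i\in B$. We have $L(zy_iy^S)=0$ for every $z\in E_S$. For $z=y_j$ with $j\in\operatorname{ext}(S)$, this is the induction hypothesis. For the other factors, it follows from Lemma 3(i) and (ii), because $|S|+3\le n+2$. Therefore,
$$L(fy_iy^S)\ge0\quad\text{for all }f\in\mathcal C_1+\operatorname{span}E_S.$$
If $\mathsf Z(E_S)=\emptyset$, we take $f=-1$ and obtain $L(y_iy^S)=0$. Otherwise, every point of $\mathsf Z(E_S)$ has $x\in\mathsf O$, so Lemma 2 allows $f=-b_i$. By (3),
$$0\le L(hy^S)=\sum_{i\in B}L(b_iy_iy^S)\le0,$$
which completes the induction. ∎

**Example 1.** Let $\mathsf F$ be the simplex with slacks $s_i=x_i$ for $i\le n$ and $s_{n+1}=1-\sum_ix_i$. Let
$$\mathsf q=\tfrac12\Big(\sum_{i=1}^{n+1}s_i^2-1\Big),\qquad\text{so that}\qquad\nu^*=-\tfrac12+\tfrac1{2(n+1)}.$$
Since $\nabla\mathsf q=-Gs$, we have $(x,s(x))\in\mathsf V$ for all $x$. For $f\in\mathcal P_{n+1}$, use $\sum_is_i=1$ to write $f(x,s(x))$ uniquely as a form of degree $n+1$ in $s$. Let $L(f)$ be the coefficient of $s_1\cdots s_{n+1}$ in this form, divided by $(n+1)!$. Without the multipliers, this functional is familiar from linear programming bounds over the simplex (see, e.g., [2]).

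We have $L(1)=1$, and $L$ is nonnegative on monomials. It vanishes on $\mathcal I_{n+1}$ because $y_is_i$ becomes $s_i^2$. Hence
$$\nu_{\mathsf R}^{(n+1)}\le L(\mathsf q)=-\tfrac12<\nu^*,$$
and Theorem 1 is sharp for every $n$.

### 3.2 Nondegenerate Instances

For nonconvex instances, we also need products of slacks. A monomial $\mu$ is *admissible* if its factors have distinct indices. Let $\mathsf V_\mu$ be the set of points of $\mathsf V$ at which the partners of all factors of $\mu$ vanish.

An admissible monomial $\mu$ is *terminal* if $\mathsf V_\mu\neq\emptyset$ and $\ell$ takes a constant value $\ell_\mu$ on $\mathsf V_\mu$. In this case, $\ell-\ell_\mu$ is a linear combination of those partners, so
$$(\ell-\ell_\mu)\,\mu\in\mathcal I_{m+1}.\tag{4}$$

**Lemma 4.** *There are a set $\mathcal T$ of terminal monomials and real numbers $\gamma_\mu$ such that*
$$1-\sum_{\mu\in\mathcal T}\gamma_\mu\,\mu\in\mathcal I_m.\tag{5}$$

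*Proof.* Let $\mu$ be admissible and not terminal, with $\mathsf V_\mu\ne\emptyset$. Choose $(x',y'),(x'',y'')\in\mathsf V_\mu$ with $\ell(x'',y'')-\ell(x',y')=\frac12$. Subtracting the two corresponding instances of (1), we obtain
$$1=(y'-y'')^\top s-\big(s(x')-s(x'')\big)^\top y=:\sum_z\beta_zz\quad\text{on }\mathsf V.$$

If $\beta_z\ne0$, then the partner of the factor $z$ is not constant on $\mathsf V_\mu$. In particular, $z$ does not occur in $\mu$. There are two possibilities:

- The partner of $z$ occurs in $\mu$. Then $z\mu\in\mathcal I_{\deg\mu+1}$, and $z$ vanishes on $\mathsf V_\mu$.
- The monomial $z\mu$ is admissible. Then $\mathsf V_{z\mu}\neq\emptyset$, since a nonconstant affine function has a zero.

The second possibility must occur because the sum equals $1$ on $\mathsf V_\mu$. Hence $\deg\mu\le m-1$. It follows that, modulo $\mathcal I_m$, the monomial $\mu$ is a linear combination of admissible monomials $z\mu$ with $\mathsf V_{z\mu}\ne\emptyset$. Starting from $\mu=1$, repeated substitution ends after at most $m$ rounds and yields (5). ∎

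A KKT pair $(\bar x,\bar y)$ with active set $A=\{i:s_i(\bar x)=0\}$ is *nondegenerate* if $\bar y_i>0$ for all $i\in A$ and the matrix
$$K_A=\begin{bmatrix}Q&G_A\\G_A^\top&0\end{bmatrix}$$
is nonsingular. The $m$ factors that vanish at such a pair form a system of affine coordinates on $\mathsf V$.

For fixed $Q$ and $G$, all KKT pairs are nondegenerate for almost every $(c,g)$. Indeed, if $K_A$ is singular, then the system $K_A(x,y_A)=(-c,g_A)$ is solvable only on a proper subspace of the data. If $K_A$ is nonsingular, then each $y_i$ with $i\in A$ is a nonzero linear function of $(c,g)$.

**Theorem 2.** *Suppose that $\nu^*$ is finite and that every KKT pair with objective value greater than $\nu^*$ is nondegenerate. Then $\nu_{\mathsf R}^{(m+1)}=\nu^*$.*

*Proof.* Let $L$ be (R$_{m+1}$)-feasible. By Lemma 1, (4), and (5),
$$L(\mathsf q)-\nu^*=\sum_{\mu\in\mathcal T}\gamma_\mu(\ell_\mu-\nu^*)L(\mu).\tag{6}$$
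We show that no term in this sum is negative.

First, we claim that $L(\mu)=0$ for every admissible $\mu$ with $\mathsf V_\mu\cap\mathsf Z=\emptyset$. We use downward induction on $\deg\mu$. Let $E$ consist of the partners of the factors of $\mu$, together with $y_j$ for each index $j$ that does not occur in $\mu$. Then $\mathsf Z(E)\subseteq\mathsf V_\mu\cap\mathsf Z=\emptyset$. Multiply the representation of $-1$ in Lemma 2 by $\mu$ and apply $L$. The partners contribute elements of $\mathcal I_{m+1}$, and the remaining terms $L(y_j\mu)$ vanish by induction. Hence $-L(\mu)\ge0$, which proves the claim.

It remains to consider $\mu\in\mathcal T$ such that $\ell_\mu\ne\nu^*$ and $\mathsf V_\mu$ contains a KKT pair $\xi$. Then $\ell_\mu>\nu^*$, so $\xi$ is nondegenerate. Let $\bar\mu$ be the product of the $m$ factors that are positive at $\xi$.

Consider any $\mu'\in\mathcal T$ with $\xi\in\mathsf V_{\mu'}$. By strict complementarity, $\mu'$ divides $\bar\mu$. In the coordinates given by the factors that vanish at $\xi$, the set $\mathsf V_{\mu'}$ is a coordinate subspace. By (1), every coordinate has a nonzero coefficient in $\ell$. Since $\ell$ is constant on $\mathsf V_{\mu'}$, we must have $\mu'=\bar\mu$. In particular, $\mu=\bar\mu$.

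By complementarity, $\mu'(\xi)\ne0$ implies $\xi\in\mathsf V_{\mu'}$. Evaluating (5) at $\xi$ therefore gives $\gamma_\mu\,\mu(\xi)=1$. Thus $\gamma_\mu>0$, and the corresponding term of (6) is nonnegative. ∎

In Example 1, we have $m=n+1$ and the only KKT pair is nondegenerate. Theorem 2 is therefore sharp for every $m\ge2$. The dependence on $m$ persists in fixed dimension.

**Example 2.** Let $\mathsf F$ be a regular $m$-gon centered at the origin, and let $\mathsf q=-\frac12\|x\|^2$. The KKT pairs correspond to the center, the midpoints of the edges, and the vertices. All of them are nondegenerate. Denote the optimal pairs at the vertices by $\xi_1,\dots,\xi_m$, and let
$$L(f)=\frac{1+\epsilon}{m}\sum_{k=1}^mf(\xi_k)-\epsilon f(0,0).$$
Suppose that $2d<m$. A monomial that contains a multiplier vanishes at $(0,0)$. A product of at most $d$ slacks is positive at some vertex. Hence $L$ is (R$_d$)-feasible for small $\epsilon>0$, and $\nu_{\mathsf R}^{(d)}\le(1+\epsilon)\nu^*<\nu^*$.

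### 3.3 General Instances

We use the following theorem of Krivine [10] (see also [17, Chapter 5]). Let $\mathcal C$ be a set of polynomials on $\mathsf V$ that contains $\mathbb R_+$ and is closed under sums and products. Suppose that, for each coordinate function $f$, there is a constant $\rho$ with $\rho\pm f\in\mathcal C$. Then $\mathcal C$ contains every polynomial that is strictly positive on $\{\xi\in\mathsf V:f(\xi)\ge0\text{ for all }f\in\mathcal C\}$.

The polynomial $\mathsf q-\nu^*$ is not strictly positive on $\mathsf Z$. We handle its zeros by combining Lemma 4 with an approximation argument of the kind used in [17, Chapter 9].

**Theorem 3.** *Suppose that $\mathsf F$ is bounded and that $s(x^\circ)>0$ for some $x^\circ$. Then $\mathsf q-\nu^*\in\mathcal C_d$ for some $d$. In particular, $\nu_{\mathsf R}^{(d)}=\nu^*$.*

*Proof.* Let $\mathcal C=\bigcup_d\mathcal C_d$ and $\mathcal I=\bigcup_d\mathcal I_d$. The cone $\mathcal C$ is closed under products, and the points at which all its members are nonnegative are exactly the KKT pairs.

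Call $f$ *bounded* if $\rho\pm f\in\mathcal C$ for some $\rho$. Sums and scalar multiples of bounded polynomials are bounded. So are products, because
$$2(\rho\rho'\pm ff')=(\rho+f)(\rho'\pm f')+(\rho-f)(\rho'\mp f').$$
Each $x_k$ is bounded by Farkas' lemma. Furthermore,
$$s(x^\circ)^\top y=y^\top s-(Qx+c)^\top(x-x^\circ)\quad\text{on }\mathsf V,$$
so $s(x^\circ)^\top y$ is bounded. Since $s(x^\circ)>0$ and $y_i\in\mathcal C$, each $y_i$ is bounded. Hence $\mathsf Z$ is compact and Krivine's theorem applies.

Let $\mathcal T'=\{\mu\in\mathcal T:\ell_\mu\ne\nu^*\}$, and define
$$t=\ell-\nu^*,\qquad\chi=\sum_{\mu\in\mathcal T'}\gamma_\mu\mu,\qquad\omega=\sum_{\mu\in\mathcal T'}\mu.$$
Let $\mu\in\mathcal T'$ and $\mu'\in\mathcal T\setminus\mathcal T'$. By (4), we have $t\mu'\in\mathcal I$, and $t\mu\mu'$ is congruent modulo $\mathcal I$ to a nonzero multiple of $\mu\mu'$. Thus $\mu\mu'\in\mathcal I$. It follows from (5) that
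$$t(1-\chi)\in\mathcal I,\qquad\omega(1-\chi)\in\mathcal I.\tag{7}$$

On $\mathsf Z$, the function $t$ is nonnegative, and it takes finitely many values by (4) and (5). Where $t=0$, we have $\omega=0$ by (4). Where $t>0$, we have $\chi=1$ by (7), and hence $\omega>0$. Define $\psi=1$ on the first set and $\psi=t/\omega$ on the second. Both sets are closed, so $\psi$ is continuous and positive on $\mathsf Z$. It satisfies $t=\omega\psi$.

By the Weierstrass theorem, there is a polynomial $f$ so close to $\psi$ on $\mathsf Z$ that each of the polynomials
$$f_\mu=f+\gamma_\mu(t-\omega f),\qquad\mu\in\mathcal T',$$
is positive on $\mathsf Z$. Each $f_\mu$ then belongs to $\mathcal C$. By (7),
$$\sum_{\mu\in\mathcal T'}\mu f_\mu=\omega f+\chi(t-\omega f)\equiv t\pmod{\mathcal I}.$$
Therefore $t\in\mathcal C$, and Lemma 1 completes the proof. ∎

The next example shows that the level in Theorem 3 must depend on the data, and that boundedness of $\mathsf F$ is needed.

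**Example 3.** For $\alpha\ge2$, consider the instance with $n=2$ and $m=4$ given by
$$\mathsf q=\tfrac12x_1^2+4x_1x_2-2x_2^2+x_2,\qquad s=(x_1,\ x_2,\ 1+x_1-x_2,\ \alpha-x_1).$$
The objective is concave in $x_2$. It equals $\frac12x_1^2$ for $x_2=0$, and $\frac52x_1^2+x_1-1$ for $x_2=1+x_1$. Hence $\nu^*=-1$. The equations of $\mathsf V$ are
$$x_1+4x_2=y_1+y_3-y_4,\qquad1+4x_1-4x_2=y_2-y_3.$$
The optimal pair $\xi^*$ has $x=(0,1)$ and $y=(1,0,3,0)$.

The space $\mathsf V$ also contains the line $\xi(\tau)$ given by
$$x=(\tau,0),\qquad y=(\tau,\ 1+4\tau,\ 0,\ 0),\qquad s=(\tau,\ 0,\ 1+\tau,\ \alpha-\tau).$$
The point $\xi(0)$ is a degenerate KKT pair, and every product $y_is_i$ is divisible by $\tau^2$ along the line. For $\epsilon>0$, the functional
$$L(f)=(1+\epsilon)f(\xi^*)+\epsilon\Big(\alpha\,\frac{d}{d\tau}f(\xi(\tau))\Big|_{\tau=0}-f(\xi(0))\Big)$$
therefore vanishes on every $\mathcal I_d$. It satisfies $L(1)=1$ and $L(\mathsf q)=-1-\epsilon$.

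All factors are nonnegative at $\xi(\tau)$ for small $\tau\ge0$. Thus $L$ is nonnegative on every monomial that vanishes at $\xi(0)$. For the remaining monomials,
$$L(y_2^is_3^js_4^k)=\begin{cases}\alpha^k(1-\epsilon k),&i=j=0,\\ \epsilon\,\alpha^k\big(\alpha(4i+j)-k-1\big),&i+j\ge1.\end{cases}$$
Taking $\epsilon=1/d$, we conclude that
$$\nu_{\mathsf R}^{(d)}\le-1-\frac1d<\nu^*\qquad\text{for all }2\le d\le\alpha.$$
The required level is thus at least exponential in the encoding length of an integer $\alpha$.

Now delete the fourth constraint. We still have $\nu^*=-1$. Only monomials with $k=0$ remain, so $L$ is feasible at every level for every $\epsilon>0$. Hence $\nu_{\mathsf R}^{(d)}=-\infty$ for all $d$.

## 4 Lasserre Relaxations

In this section, we show that semidefinite constraints remove the dependence on both $m$ and the data. We represent multiplication by the objective as a linear operator on products of at most $n$ multipliers. Polynomials of any degree in this operator then produce polynomials of degree at most $n$ on $\mathsf V$.

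### 4.1 Multiplication by the Objective Function

Let $\mathsf W$ be the real vector space with a basis vector $e_S$ for each independent set $S$. Define a linear map $u\mapsto[u]$ from $\mathsf W$ to $\mathcal P_n$ by $[e_S]=y^S$.

We first eliminate the singular sets. By downward recursion on $|S|$, define a linear map $R:\mathsf W\to\mathsf W$ by
$$Re_S=\begin{cases}e_S,&S\text{ regular},\\ \sum_{j\in\operatorname{ext}(S)}\delta_{S,j}\,Re_{S+j},&S\text{ singular}.\end{cases}$$
This is a projection onto the span of the regular basis vectors. By Lemma 3(iv), we have $[Ru]-[u]\in\mathcal I_n$ for all $u$.

For regular $S$, let
$$Te_S=v_Se_S-\tfrac12\sum_{j\in\operatorname{ext}(S)}s_j(x^S)\,e_{S+j},$$
and extend $T$ linearly to $\mathsf W$ by $Tu=T(Ru)$. The vector $Te_S$ involves only supersets of $S$. Hence $T$ is triangular in a suitable ordering of the basis, and its eigenvalues are real.

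For the rest of Section 4, the symbol $\equiv$ denotes congruence modulo $\mathcal I_{2n+2}$.

**Lemma 5.** *Let $u,w\in\mathsf W$, let $z\in\mathcal P_1$, and let $\varphi$ be a real univariate polynomial. Then*
$$[Tu]\,[w]\equiv\ell\,[u]\,[w],\tag{8}$$
$$z\,[\varphi(T)u]\,[w]\equiv z\,[u]\,[\varphi(T)w].\tag{9}$$

*Proof.* It suffices to prove (9) for $\varphi(T)=T$, since powers of $T$ can then be moved across one at a time.

Replacing $u$ and $w$ by $Ru$ and $Rw$ leaves $Tu$ and $Tw$ unchanged. It changes each side of (8) and (9) by an element of $\mathcal P_{n+1}\mathcal I_n\subseteq\mathcal I_{2n+1}$. By bilinearity, we may therefore assume that $u=e_S$ and $w=e_{S'}$ with $S$ and $S'$ regular.

Multiplying Lemma 3(iii) by $y^{S'}$ proves (8). The same lemma shows that both sides of (9) agree with $z\ell\,y^Sy^{S'}$ modulo $\mathcal I_{|S|+|S'|+3}$. This proves (9) unless $|S|=|S'|=n$.

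In that case, the two sides differ by $(v_S-v_{S'})\,z\,y^Sy^{S'}$. If $x^S=x^{S'}$, then the difference is zero. Otherwise, some $j\in S'$ has $s_j(x^S)\ne0$ and thus conflicts with $S$. By Lemma 3(ii), $y^Sy^{S'}\in\mathcal I_{2n+1}$, so the difference lies in $\mathcal I_{2n+2}$. ∎

### 4.2 Exactness at Order $n+1$

**Theorem 4.** *For every instance of (QP) and every real number $\lambda<\nu_+$, we have*
$$\mathsf q-\lambda\in\mathcal M_{n+1}.$$
*Consequently, (L$_{n+1}$) and its sum-of-squares dual both have the value $\nu_+$. In particular, $\nu_{\mathsf L}^{(n+1)}=\nu^*$ whenever $\nu^*$ is finite.*

*Proof.* Write $\mathcal M=\mathcal M_{n+1}$. This cone contains the nonnegative constants, so we may increase $\lambda$ slightly and assume that it is not an eigenvalue of $T$.

Consider the indicator function of $(-\infty,\lambda)$ and the functions $\sqrt{\max\{\lambda-\tau,0\}}$ and $\sqrt{\max\{\tau-\lambda,0\}}$ of $\tau\in\mathbb R$. They are analytic near each eigenvalue of $T$. By Hermite interpolation, they define operators $\Pi$, $\Phi$, and $\Psi$ that are real polynomials in $T$ and satisfy
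$$\Pi^2=\Pi,\qquad\Phi^2=(\lambda I-T)\Pi,\qquad\Psi^2=(T-\lambda I)(I-\Pi).$$

Let
$$\mathcal N=\{f\in\mathcal P_n:-f^2\in\mathcal M\}.$$
The identities
$$-(f+h)^2=(f-h)^2-2f^2-2h^2,\qquad2fh=(f+h)^2-f^2-h^2$$
show that $\mathcal N$ is a linear space and that $fh\in\mathcal M$ for all $f,h\in\mathcal N$.

We claim that $f_S:=[\Pi e_S]$ belongs to $\mathcal N$ for every independent set $S$. We argue by downward induction on $|S|$. There is an identity
$$-1=f_0+\kappa(\lambda-\ell)+\sum_{z\in E_S}\beta_zz,\qquad f_0\in\mathcal C_1,\quad\kappa\ge0.\tag{10}$$
If $\mathsf Z(E_S)=\emptyset$, this is Lemma 2 with $\kappa=0$. Otherwise, $\nu_+$ is finite and $\ell-\nu_+\in\mathcal C_1+\operatorname{span}E_S$, since $\mathsf Z(E_S)\subseteq\mathsf Z$. Adding $\lambda-\ell$ and dividing by $\nu_+-\lambda$ gives (10).

We multiply (10) by $f_S^2$ and examine the terms on the right. Since $f_S\in\mathcal P_n$, we have $f_0f_S^2\in\mathcal M$. By (8) and (9),
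$$(\lambda-\ell)f_S^2\equiv[(\lambda I-T)\Pi e_S]\,[\Pi e_S]\equiv[\Phi^2e_S]\,[e_S]\equiv[\Phi e_S]^2\in\mathcal M.$$
For $z\in E_S$, relation (9) gives
$$zf_S^2\equiv z\,[e_S]\,[\Pi^2e_S]=z\,y^Sf_S.$$
If $z=s_i$ with $i\in S$, or if $z=y_j$ and $j$ conflicts with $S$, then this product lies in $\mathcal I_{2n+2}$ by Lemma 3(i) and (ii). If $z=y_j$ with $j\in\operatorname{ext}(S)$, then (9) gives
$$z\,y^Sf_S=[e_{S+j}]\,[\Pi^2e_S]\equiv f_{S+j}\,f_S.$$

Altogether,
$$-f_S^2-hf_S\in\mathcal M,\qquad\text{where}\quad h=\sum_{j\in\operatorname{ext}(S)}\beta_{y_j}f_{S+j}.$$
By the induction hypothesis, $h\in\mathcal N$. This includes the case $\operatorname{ext}(S)=\emptyset$, where $h=0$. Adding $-h^2/4\in\mathcal M$ shows that $-(f_S+h/2)^2\in\mathcal M$. Thus $f_S+h/2\in\mathcal N$, and hence $f_S\in\mathcal N$. This proves the claim.

By linearity, $[\Pi u]\in\mathcal N$ for all $u\in\mathsf W$. Let $e=e_\emptyset$, so that $[e]=1$. By Lemmas 1 and 5,
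$$\begin{aligned}\mathsf q-\lambda&\equiv[(T-\lambda I)e]\,[e]\\&=[\Psi^2e]\,[e]+[\Pi^2(T-\lambda I)e]\,[e]\\&\equiv[\Psi e]^2+[\Pi(T-\lambda I)e]\,[\Pi e].\end{aligned}$$
The first term is a square, and the second is a product of two elements of $\mathcal N$. Therefore $\mathsf q-\lambda\in\mathcal M$. The remaining assertions follow from
$$\sup\{\lambda:\mathsf q-\lambda\in\mathcal M\}\le\nu_{\mathsf L}^{(n+1)}\le\nu_+.\qquad\blacksquare$$

For instance, order three is exact on all the instances of Examples 2 and 3, including the one on which every RLT relaxation is unbounded.

Theorem 4 also describes the eventual form of the misleading behavior observed in [22] when $\nu^*=-\infty$. From order $n+1$ onward, the relaxation reports the smallest KKT value, and it is infeasible if there is no KKT point.

### 4.3 Sharpness

We adapt a construction from 0–1 programming, where cutting off one vertex of the cube by a small margin forces a high Lasserre order (see [11]). Here we must also provide multipliers that are affine in $x$.

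**Proposition 1.** *For each $n\ge1$, let $\eta=1/(n4^n)$ and consider*
$$\mathsf q(x)=\sum_{i=1}^nx_i(1+\eta-x_i),\qquad\mathsf F=\Big\{x\in[0,1]^n:\sum_{i=1}^nx_i\ge\eta\Big\}.$$
*Then $\nu^*=\eta$ and $\nu_{\mathsf L}^{(n)}\le\eta/2$.*

*Proof.* For $x\in\mathsf F$, let $\tau=\sum_ix_i$. If $\tau\ge1$, then $\mathsf q(x)\ge\eta\tau\ge\eta$. If $\tau\le1$, then
$$\mathsf q(x)\ge(1+\eta)\tau-\tau^2=\eta+(\tau-\eta)(1-\tau)\ge\eta.$$
Equality holds at the unit vectors, so $\nu^*=\eta$.

Define $y(x)$ by assigning the multiplier $(1+\eta)(1-x_i)$ to $x_i\ge0$, the multiplier $(1-\eta)x_i$ to $x_i\le1$, and zero to the last constraint. Then $(x,y(x))\in\mathsf V$ for all $x$. At each $x\in\{0,1\}^n$, complementarity holds and all factors are nonnegative, except for the last slack at the origin.

Let $\epsilon=1/(n2^n)$. Give weight $\epsilon$ to each nonzero vertex of the cube and the remaining probability to the origin. Let $L(f)$ be the expectation of $f(x,y(x))$. Then
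$$L(\mathsf q)=\eta\,\epsilon\,n2^{n-1}=\eta/2.$$
Only the constraint of (L$_n$) associated with the last slack needs to be checked.

Let $f\in\mathcal P_{n-1}$ and $\tilde f(x)=f(x,y(x))$. Since $\deg\tilde f<n$, the alternating sum of $\tilde f$ over the cube vanishes. By the Cauchy–Schwarz inequality,
$$\tilde f(0)^2\le(2^n-1)\sum_{x\in\{0,1\}^n\setminus\{0\}}\tilde f(x)^2.$$
It follows that
$$L\Big(\big(\textstyle\sum_ix_i-\eta\big)f^2\Big)\ge\big((1-\eta)\epsilon-\eta(2^n-1)\big)\displaystyle\sum_{x\in\{0,1\}^n\setminus\{0\}}\tilde f(x)^2.$$
Since $\eta2^n=\epsilon$, the coefficient on the right equals $\eta(1-\epsilon)>0$. Hence $L$ is (L$_n$)-feasible. ∎

## 5 Concluding Remarks

Over a polytope, the KKT conditions leave the degree-two bounds unchanged, yet they make both hierarchies terminate. The worst-case Lasserre order is exactly $n+1$. The RLT level has sharp bounds for convex and for nondegenerate instances, but a degenerate nonoptimal KKT point can make it arbitrarily large. These are statements about the strength of the relaxations. The size of (L$_{n+1}$) is exponential in $n$, and we claim no computational advantage over enumerating faces.

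Two questions remain open. Theorem 4 also applies when (L$_r$) is combined with (R$_{2r}$), which is the direct extension of the SDP-RLT relaxation in [22]. Proposition 1 concerns (L$_r$) alone, and the combined hierarchy might terminate earlier. We have also not determined whether the dual of (L$_{n+1}$) always attains a finite optimal value, that is, whether $\mathsf q-\nu_+\in\mathcal M_{n+1}$ whenever $\nu_+$ is finite.
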